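# EXACT ORDER OF THE LE CAM DEFICIENCY FOR THE SHAPE OF A PERIODIC FUNCTION WITH UNKNOWN PERIOD IN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

A periodic function with unknown period is observed in Gaussian white noise during a time $T$. We ask how many Fourier coefficients of its shape can be reproduced, in total variation, as though the period were known. The shape lies in a Sobolev ball of smoothness $\beta$, its coefficients have a bounded $\ell_1$-norm, and the first one is bounded away from zero. The period ranges at most from order $1/T$ to order $\log T$. For $0\le\beta\le1$, the first $K$ coefficients can be reproduced if and only if $K=o(T^\gamma)$, where $\gamma=\max\{3/7,\,1/(4-2\beta)\}$. The whole sequence can be reproduced if and only if $\beta>1$. For $\beta<2$ and $T^a\le K\le\sqrt T$ with $a>1/3$, the Le Cam deficiency has the exact order $\min\{1,K^{7/4}T^{-3/4},K^{2-\beta}T^{-1/2}\}$. This order is attained by plugging in a weighted periodogram estimator of the period.

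Key words: periodic function, unknown period, Le Cam deficiency, plug-in method, Kac–Rice formula, Sobolev class.

2000 Mathematics Subject Classification: 62B15, 62G20, 62M09.

## 1. Introduction

Suppose that we observe

$$dX_t=f(t/\theta)\,dt+dW_t,\qquad |t|\le T/2, \tag{1}$$

where $W$ is a Brownian motion. The period $\theta>0$ and the real 1-periodic shape $f$ are unknown. Write $c_k=\int_0^1f(x)e^{-2i\pi kx}dx$ and

$$z_k(\mu)=\frac1T\int_{-T/2}^{T/2}e^{-2i\pi k\mu t}\,dX_t .$$

The usual way to analyse such a signal is to estimate the period and then to treat the numbers $z_k(1/\hat\theta)$ as if they came from the Gaussian sequence model

$$y_k=c_k+T^{-1/2}\xi_k . \tag{2}$$

Castillo, Lévy-Leduc and Matias [6] justified this for quadratic risk. They compared the two sequences in mean square, for $|k|\le T^{1/4}$ and Sobolev smoothness $\beta\ge2$. They deduced that Stein's blockwise estimator still attains Pinsker's constant.

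That comparison concerns one loss function. Here we ask about all bounded losses at once: *for which $K$ can the vector $(y_k)_{|k|\le K}$ be produced from (1), up to a vanishing error in total variation?* We determine the critical $K$. Under the assumptions of subsection 2.1, it equals $T^{3/7}$ for every $\beta\le5/6$, even without any smoothness. It then increases to $T^{1/2}$ at $\beta=1$, and the restriction disappears for $\beta>1$.

The following heuristic explains the exponent $3/7$. An error $\delta/T$ on the frequency multiplies the $k$th coefficient by about $1-(\pi k\delta)^2/6$. Suppose that the harmonics of order $K$ carry an energy $H\le K$, in units of the noise variance. Their mean is then displaced by about $\sqrt H\,K^2\delta^2$. The fundamental allows $\delta^2\approx1/T$, while these harmonics themselves allow $\delta^2\approx1/(KH^2)$. Weak harmonics are hardly displaced, and strong ones reveal the period. The worst energy is $H=\sqrt{T/K}$, which gives a displacement $K^{7/4}T^{-3/4}$. The Sobolev constraint $H\lesssim TK^{-2\beta}$ gives the other term of the rate.

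Earlier work on (1) deals mostly with the period. Golubev [10] constructed an efficient estimator, and Gassiat and Lévy-Leduc [9] treated discrete observations. Castillo [5] studied weighted criteria at second order, following the treatment of the shift model in [7]. His results assume $\beta\ge2$ and $o(T^{1/4})$ harmonics. Recently Serra [13] obtained posterior contraction for the shape and, for smoothness above $3/2$, a Bernstein–von Mises theorem for the frequency.

Our question belongs to the comparison of experiments [11, 15]. In nonparametric regression, equivalence and its failure were studied in [3, 8], and an unknown variance was allowed in [4]. Orders of deficiencies for density estimation are found in [12]. We know of no earlier total variation comparison between (1) and (2), and of no earlier converse.

The proofs borrow three ideas. The weighted criterion is that of [5], with other weights. The Kac–Rice formula [2] is used to reach the law of an estimator, as in Skovgaard [14]. Deficiencies are bounded from below by differences of Bayes risks under Gaussian priors, a classical method [15].

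Section 2 gives the upper bound (Theorem 1), the lower bound (Theorem 2) and the exact order (Theorem 3). Section 3 draws consequences for statistical procedures. All proofs are in Section 4.

## 2. Reconstruction Procedure

**2.1. MAIN ASSUMPTIONS.**

*Assumptions on $f$.* Fix $\beta\ge0$ and $L,M,\rho>0$, with $2\rho<M$ and $2(2\pi)^{2\beta}\rho^2<L$. Let $\mathcal F$ be the set of shapes such that

$$\sum_{k\ne0}|2\pi k|^{2\beta}|c_k|^2\le L,\qquad \sum_k|c_k|\le M,\qquad |c_1|\ge\rho . \tag{F}$$

The first two conditions are those of [6], where $\beta\ge2$. The third is the identifiability condition of [5], and it implies that of [6].

*Assumptions on $\theta$.* As in [6], $\theta\in[\alpha_T,\beta_T]$, where

$$\alpha_T\to0,\qquad 1/\alpha_T=O(T),\qquad \beta_T\to\infty,\qquad \beta_T=O(\log T). \tag{P}$$

*The deficiency.* We use real coordinates. Let $\varphi_0=1$ and, for $k\ge1$, $\varphi_k=\sqrt2\cos(2\pi k\,\cdot)$ and $\varphi_{-k}=\sqrt2\sin(2\pi k\,\cdot)$. Put

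$$b_k=\sqrt T\int_0^1f\varphi_k,\qquad Z_k(\mu)=T^{-1/2}\int_{-T/2}^{T/2}\varphi_k(\mu t)\,dX_t .$$

As in [6], these integrals are defined pathwise by integration by parts. They are therefore smooth in $\mu$ and may be evaluated at a random $\mu$.

Model (2), restricted to $|k|\le K$, amounts to an observation from $Q_f^K=\bigotimes_{|k|\le K}N(b_k,1)$. Let $P_{\theta,f}$ be the law of (1), and let $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. For $1\le K\le\infty$ define

$$\Delta_T(K)=\inf_{\mathsf M}\ \sup_{\theta\in[\alpha_T,\beta_T]}\ \sup_{f\in\mathcal F}\ \|\mathsf MP_{\theta,f}-Q_f^K\|_{TV},$$

where the infimum is over all Markov kernels. This quantity is nondecreasing in $K$.

*Remark 1.* If $\theta$ were known, the deficiency would be $O(T^{-1/2}\log T)$ for all $K$ and $\beta$. Indeed, projection over $\lfloor T/\theta\rfloor$ complete periods yields independent normal variables with unit variance and means $(1+O(\theta/T))b_k$, and $\|b\|\le M\sqrt T$.

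**2.2. PLUG-IN OF A WEIGHTED ESTIMATOR.** Let $\mu_*$ be the smallest $\mu\in[1/\beta_T,1/\alpha_T]$ with $|z_1(\mu)|\ge\rho/2$, and set $\mu_*=1/\alpha_T$ if there is none. Let $\tilde\nu$ maximize $|z_1|$ on $[\mu_*,3\mu_*/2]$.

Given $\lambda\in[0,1]$, take the weights $\omega_0=0$, $\omega_{\pm1}=1$ and $\omega_k=\lambda$ for $2\le|k|\le K$. Let $\hat\nu$ maximize

$$\Lambda(\mu)=\frac12\sum_{|k|\le K}\omega_kZ_k(\mu)^2\qquad\text{over}\quad|\mu-\tilde\nu|\le T^{-3/2}\log^2T . \tag{3}$$

The reconstruction is $\hat Z=(Z_k(\hat\nu))_{|k|\le K}$. It is the real form of the plug-in sequence of [6], with $\hat\theta=1/\hat\nu$. It does not depend on $\beta$, $L$ or $M$.

**Theorem 1.** *Assume (F) and (P). For large $T$, the following bounds hold uniformly in $(\theta,f)$.*

*(i) If $1\le K\le\sqrt T$ and $\lambda=0$, then*

$$\|\mathcal L(\hat Z)-Q_f^K\|_{TV}\le C K^{(2-\beta)_+}T^{-1/2}+(\log T)^CT^{-1/2}.$$

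*(ii) If $T^{1/3}\le K\le T^{3/7}$ and $\lambda=T^{1/2}K^{-3/2}$, then*

$$\|\mathcal L(\hat Z)-Q_f^K\|_{TV}\le C K^{7/4}T^{-3/4}+(\log T)^CKT^{-1/2}.$$

**2.3. OPTIMALITY.** The next bound applies to every kernel, whether or not it estimates the period.

**Theorem 2.** *Assume (F) and (P), and fix $a>0$. For $T^a\le K\le\sqrt T$, put*

$$x=\min\{K^{5/2}T^{-1},\ K^{7/4}T^{-3/4},\ K^{2-\beta}T^{-1/2}\}.$$

*Then $\Delta_T(K)\ge c\min(1,x)$ for large $T$. If $x\to\infty$, then $\Delta_T(K)\to1$.*

**Theorem 3** (exact order). *Assume (F) and (P) with $0\le\beta<2$, and fix $a>\min\{1/3,\,1/(2\beta+1)\}$. Put $\bar K=\min(K,\lfloor\sqrt T\rfloor)$. Then, uniformly in $T^a\le K\le\infty$,*

$$\Delta_T(K)\asymp\min\{1,\ \bar K^{7/4}T^{-3/4},\ \bar K^{2-\beta}T^{-1/2}\}.$$

**Corollary 4.** *Assume (F) and (P).*

*(a) Let $0\le\beta\le1$ and $\gamma=\max\{3/7,\,1/(4-2\beta)\}$. Then $\Delta_T(K)\to0$ if and only if $K=o(T^\gamma)$. If $\beta<1$ and $K/T^\gamma\to\infty$, then $\Delta_T(K)\to1$.*

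*(b) If $1\le\beta<2$, then $\Delta_T(\infty)\asymp T^{-(\beta-1)/2}$.*

*(c) If $\beta\ge2$, then $cT^{-(4\beta-3)/(4\beta+2)}\le\Delta_T(\infty)\le(\log T)^CT^{-1/2}$ for large $T$.*

*In particular, $\Delta_T(\infty)\to0$ if and only if $\beta>1$.*

*Remark 2.* The two bounds in (c) agree up to logarithms at $\beta=2$. We do not determine the exact order for $\beta\ge2$, nor for $K$ below the range of Theorem 3.

## 3. Practical Use of the Method

Take any procedure for model (2) that uses only the coefficients $|k|\le K$, and apply it to $\hat Z$. For every loss with values in $[0,1]$, its risk changes by at most the bound of Theorem 1. Here are two examples.

- The blockwise estimator of [6] uses $K=\lfloor T^{1/4}\rfloor$. With $\lambda=0$, its law is within $O(T^{-\beta/4})$ of the law of its version in model (2), for each $0<\beta<2$.
- For $T^{1/3}\le K=o(T^{3/7})$, take the weights of Theorem 1(ii). The usual $\chi^2_{2K+1}$ confidence ball centered at $\hat Z$ then has asymptotically exact coverage for $(b_k)_{|k|\le K}$, uniformly over $\mathcal F$, even when $\beta=0$.

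The obstruction behind Theorem 2 is also a concrete task: to choose a unit template whose correlation with the upper harmonics of $f$ exceeds a given level. Table 1 summarizes the regimes.

TABLE 1. Critical number of coefficients and deficiency for the whole sequence

| Smoothness | Critical $K$ | $\Delta_T(\infty)$ |
|---|---|---|
| $0\le\beta\le5/6$ | $T^{3/7}$ | tends to 1 |
| $5/6\le\beta<1$ | $T^{1/(4-2\beta)}$ | tends to 1 |
| $\beta=1$ | $T^{1/2}$ | bounded away from 0 |
| $1<\beta<2$ | none | of order $T^{-(\beta-1)/2}$ |
| $\beta\ge2$ | none | at most $(\log T)^CT^{-1/2}$ |

## 4. Proofs

The letters $c,C$ denote positive constants that do not depend on $T,K,\theta,f$. The letter $\ell$ denotes a quantity of the form $C(\log T)^C$. All three may change from line to line. We write $\psi$ and $\Psi$ for the standard normal density and distribution function, and

$$\Phi(t)=\int_{-1/2}^{1/2}e^{2i\pi tu}du=\frac{\sin\pi t}{\pi t}.$$

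Thus $\Phi''(0)=-\pi^2/3$, and $|\Phi^{(j)}(t)|\le C_j/(1+|t|)$ for each $j$.

An event is called *overwhelming* if its complement has probability $O(T^{-p})$ for every $p$, uniformly in $(\theta,f)$. A centered Gaussian variable with standard deviation at most $\sigma$ is bounded by $\sigma\log T$ on an overwhelming event. For a centered Gaussian polynomial of degree two, the bound is $\sigma\log^{3/2}T$. The processes below have derivatives bounded by $T^C(1+\sup|W|)^2$. By discretization, such bounds with $\sigma\ge T^{-C}$ therefore hold, up to a factor 2, simultaneously over intervals of polynomial length.

**4.1. PROOF OF THEOREM 1.** Put $\nu=1/\theta$, $\delta=T(\mu-\nu)$ and $\delta_T=2T^{-1/2}\log^2T$. We regard $Z$ and $\Lambda$ as functions of $\delta$, and primes denote derivatives in $\delta$. Vectors are indexed by $|k|\le K$. Let $D=\mathrm{diag}(|k|)$ and $\Omega=\mathrm{diag}(\omega_k)$. Negative powers of $D$ are applied only to derivatives, whose coordinate $0$ vanishes and is omitted.

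Let $N=1$ in case (i) and $N=K$ in case (ii), so that $\omega_k=0$ for $|k|>N$. Define

$$J=\frac{\pi^2}3\sum_k\omega_kk^2b_k^2 .$$

Condition (F) and the inequalities $\omega_k\le1$ and $\lambda^2K^3\le T$ give

$$cT\le J\le CT^2,\qquad\|\Omega Db\|^2\le CJ,\qquad\|\Omega D\|_F^2\le CT,\qquad\|\Omega D\|_{op}\le T^{1/3}. \tag{4}$$

Decompose $Z(\delta)=v(\delta)+r(\delta)+\xi(\delta)$, where $v_k(\delta)=b_k\Phi(k\delta)$ and $\xi=Z-\mathbb EZ$. The term $r$ is the leakage between harmonics. Write $Q=Q_f^K$, and let $p_\delta$ be the law of $Z(\delta)$. We need three lemmas, which are proved at the end of this subsection.

**Lemma 1.** *Let $|\delta|\le\delta_T$ and $j\in\{0,1,2\}$. Then $\|D^{-j}r^{(j)}\|\le CT^{-1/2}\log T$ and $\|\mathrm{Cov}(D^{-j}\xi^{(j)})\|_{op}\le C$. Up to errors of operator norm at most $\ell/T$,*

$$\mathrm{Cov}(\xi)=I,\qquad \mathrm{Cov}(D^{-1}\xi')=\tfrac{\pi^2}{3}I,\qquad \mathrm{Cov}(D^{-1}\xi',\xi)=0 .$$

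*Moreover,*

$$\|p_\delta-Q\|_{TV}\le C\delta^2\|D^2b\|+\ell T^{-1/2}. \tag{5}$$

**Lemma 2.** *On an overwhelming event, $T|\tilde\nu-\nu|\le CT^{-1/2}\log T$.*

Put $\tau(z)=(\pi/\sqrt3)\|\Omega Dz\|$. For $\eta>0$, let $\mathcal T_\delta$ be the set of vectors $z$ such that

$$\|z-\mathbb EZ(\delta)\|\le\sqrt T,\qquad |\langle\Omega z,v'(\delta)\rangle+J\delta|\le\eta J|\delta|,\qquad c\sqrt T\le\tau(z)\le C\sqrt J .$$

**Lemma 3.** *For suitable $c,C$ and $\eta=\ell NT^{-1/2}$, there is an overwhelming event $\mathcal G$ on which:*

- *$|\Lambda''(\delta)+J|\le\eta J$ and $Z(\delta)\in\mathcal T_\delta$ for all $|\delta|\le\delta_T$;*
- *$\hat\delta=T(\hat\nu-\nu)$ is the unique zero of $\Lambda'$ in $(-\delta_T,\delta_T)$.*

Note that $\eta\to0$, since $N\le T^{3/7}$. We may enlarge the logarithmic factor in $\eta$ when needed.

*Step 1: the conditional law of the score.* We have $\Lambda'=\langle\Omega DZ,D^{-1}Z'\rangle$. Given $Z(\delta)=z$, this variable is normal, with mean

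$$m=\langle\Omega z,v'\rangle+\big\langle\Omega Dz,\ D^{-1}r'+\mathrm{Cov}(D^{-1}\xi',\xi)\,\mathrm{Cov}(\xi)^{-1}(z-\mathbb EZ)\big\rangle .$$

Let $\sigma$ be its conditional standard deviation. For $z\in\mathcal T_\delta$, Lemma 1 gives

$$m=-J\delta+O\big(\eta J|\delta|+\eta\,\tau(z)\big),\qquad \sigma=\tau(z)(1+O(\eta)). \tag{6}$$

Define

$$\kappa_\delta(z)=\frac J\sigma\,\psi\Big(\frac m\sigma\Big),\qquad \kappa^0_\delta(z)=\frac J{\tau(z)}\,\psi\Big(\frac{J\delta}{\tau(z)}\Big).$$

The second function has the key property that $\int_{\mathbb R}\kappa_\delta^0(z)\,d\delta=1$ for each $z$ with $\tau(z)>0$.

Put $t=J\delta/\tau(z)$. By (6), $m/\sigma=-t+O(\eta(1+|t|))$. The mean value theorem then shows that, on $\mathcal T_\delta$,

$$\kappa^0_\delta\le\bar\kappa(\delta),\qquad|\kappa_\delta-\kappa^0_\delta|\le C\eta\,\bar\kappa(\delta),\qquad\text{where}\quad\bar\kappa(\delta)=\sup_{c\sqrt T\le\tau\le C\sqrt J}\frac J\tau e^{-J^2\delta^2/(4\tau^2)} . \tag{7}$$

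Since $|t|e^{-t^2/4}\le Ce^{-t^2/8}$, we have $\bar\kappa(\delta)\le C\min\{JT^{-1/2},\,|\delta|^{-1}e^{-cJ\delta^2}\}$. Hence

$$\int_{-\delta_T}^{\delta_T}\bar\kappa(\delta)\,d\delta\le C\log T,\qquad\int_{-\delta_T}^{\delta_T}\delta^2\bar\kappa(\delta)\,d\delta\le\frac CJ . \tag{8}$$

*Step 2: a Kac–Rice inequality.* Let $h$ be a continuous function with values in $[0,1]$. On $\mathcal G$ the function $\Lambda'$ is strictly decreasing, so a change of variables gives

$$h(\hat Z)=\lim_{\varepsilon\to0}\frac1{2\varepsilon}\int_{-\delta_T}^{\delta_T}h(Z(\delta))\,|\Lambda''(\delta)|\,\mathbf 1_{\{|\Lambda'(\delta)|<\varepsilon\}}\,d\delta .$$

On $\mathcal G$ we may bound $|\Lambda''|$ by $(1+\eta)J$ and insert the indicator of $\{Z(\delta)\in\mathcal T_\delta\}$. Apply Fatou's lemma and condition on $Z(\delta)$. On $\mathcal T_\delta$ the conditional density of $\Lambda'$ is continuous and bounded by $CT^{-1/2}$, so dominated convergence gives

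$$\mathbb E[h(\hat Z)\mathbf 1_{\mathcal G}]\le(1+\eta)\int_{-\delta_T}^{\delta_T}\int_{\mathcal T_\delta}h\,\kappa_\delta\,dp_\delta\,d\delta . \tag{9}$$

*Step 3: comparison with $Q$.* By (7), the inner integral in (9) is at most

$$\int_{\mathcal T_\delta}h\,\kappa_\delta^0\,dQ+\bar\kappa(\delta)\big(\|p_\delta-Q\|_{TV}+C\eta\big).$$

After integration in $\delta$, the first term is at most $\int h\,dQ$, by Fubini's theorem. The second is controlled by (5) and (8). Taking the supremum over $h$, we obtain

$$\|\mathcal L(\hat Z)-Q\|_{TV}\le C\,\frac{\|D^2b\|}J+\ell NT^{-1/2}. \tag{10}$$

In case (i), condition (F) gives $\|D^2b\|\le C\sqrt T\,K^{(2-\beta)_+}$, and $J\ge cT$.

In case (ii), $\omega_k\ge\lambda$ for $k\neq0$, so $\|D^2b\|\le K\|Db\|\le CK\sqrt{J/\lambda}$. The first term of (10) is then at most $CK/\sqrt{\lambda T}=CK^{7/4}T^{-3/4}$. $\square$

4.1.1. *Proof of Lemma 1.* In complex coordinates, the leakage is

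$$\sqrt T\sum_{l\ne k}c_l\,\Phi\big(T\nu(l-k)-k\delta\big).$$

Here $|k\delta|\le2\log^2T$, whereas $T\nu\ge cT/\log T$. After $j$ derivatives and division by $|k|^j$, this sum is therefore bounded by

$$CT^{-1/2}\log T\sum_{l\ne k}\frac{|c_l|}{|l-k|}.$$

Young's inequality and $\sum|c_l|\le M$ give the bound on its Euclidean norm.

Up to signs and an exchange of $k$ with $-k$, the coordinates of $D^{-j}\xi^{(j)}$ are $T^{-1/2}\int(2\pi t/T)^j\varphi_k(\mu t)\,dW_t$. The covariances are thus integrals

$$\int_{-1/2}^{1/2}(2\pi u)^n(\varphi_k\varphi_l)(\mu Tu)\,du,\qquad 0\le n\le4.$$

The constant term of $\varphi_k\varphi_l$ contributes $\mathbf 1_{k=l}\int_{-1/2}^{1/2}(2\pi u)^ndu$. For $k=l$, this equals $1$, $0$ and $\pi^2/3$ when $n=0$, $1$ and $2$. By integration by parts, the oscillating terms contribute at most

$$\frac{C}{T\mu\,(1+||k|-|l||)}.$$

The row and column sums of these errors are at most $\ell/T$, which proves the covariance statements.

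Finally, Pinsker's inequality gives $\|p_\delta-Q\|_{TV}\le\|\mathbb EZ-b\|+C\|\mathrm{Cov}(\xi)-I\|_F$. The last norm is at most $\ell\sqrt K/T$, and $|\Phi(t)-1|\le Ct^2$ for all $t$. This proves (5). $\square$

4.1.2. *Proof of Lemma 2.* Put $R(\mu)=z_1(\mu)-c_1\Phi(T(\mu-\nu))$ for $\mu\in[1/\beta_T,3\nu/2]$. On this interval, $|l\nu-\mu|\ge1/(2\beta_T)$ for all $l\ne1$. Hence $R$ and $T^{-1}dR/d\mu$ have means $O(\beta_T/T)$. Their variances are $O(1/T)$. On an overwhelming event, both are uniformly bounded by $CT^{-1/2}\log T$. We work on this event.

Then $\mu_*\le\nu$ and $|c_1\Phi(T(\mu_*-\nu))|\ge\rho/3$, so $\nu-\mu_*\le C/T$. It follows that

$$\nu\in[\mu_*,3\mu_*/2]\subset[1/\beta_T,3\nu/2].$$

Put $\tilde\delta=T(\tilde\nu-\nu)$. The inequality $|z_1(\tilde\nu)|\ge|z_1(\nu)|$ forces $|\Phi(\tilde\delta)|\ge1-o(1)$, and hence $\tilde\delta=o(1)$.

For large $T$, the map $t\mapsto|tc_1+R(\nu)|$ has derivative at least $\rho/2$ on $[1/2,1]$. Therefore

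$$0\le|z_1(\tilde\nu)|-|z_1(\nu)|\le-\tfrac\rho2\big(1-\Phi(\tilde\delta)\big)+|R(\tilde\nu)-R(\nu)|\le-c\tilde\delta^2+C|\tilde\delta|\,T^{-1/2}\log T .$$

The lemma follows. $\square$

4.1.3. *Proof of Lemma 3.* We have

$$\Lambda''=\langle\Omega D^2D^{-1}Z',D^{-1}Z'\rangle+\langle\Omega D^2Z,D^{-2}Z''\rangle .$$

Expand this using $Z=v+r+\xi$. The coordinates of $D^{-j}v^{(j)}$ are bounded by $C|b_k|$. By Lemma 1 and (4), the following hold on an overwhelming event, uniformly in $|\delta|\le\delta_T$.

- The terms in $(v,v)$ sum to $\sum_k\omega_kk^2b_k^2(\Phi'^2+\Phi\Phi'')(k\delta)=-J+O(JN^2\delta_T^2)$.
- The terms in $(v,r)$ and $(v,\xi)$ are $O(\|\Omega D^2b\|\log T)=O(N\sqrt J\log T)$.
- The terms in $(r,r)$ and $(r,\xi)$ are $O(\|\Omega D^2\|_{op}\log T)=O(N\sqrt T\log T)$.
- The terms in $(\xi,\xi)$ have a centered sum, because $\mathbb E(\xi_k^2+\xi_{-k}^2)=2$ for every $\delta$ and $k\ge1$. Its standard deviation is $O(\|\Omega D^2\|_F)=O(N\sqrt T)$, so the sum is $O(N\sqrt T\log^{3/2}T)$.

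As $J\ge cT$ and $N\le\sqrt T$, we get $|\Lambda''+J|\le\eta J$.

The same expansion applies to $\Lambda'(0)$, with $\Omega D$ in place of $\Omega D^2$ and with $v'(0)=0$. It gives $|\Lambda'(0)|\le C\sqrt J\log^{3/2}T$. Hence $\Lambda'$ has a unique zero in $[-\delta_T,\delta_T]$, and this zero is $O(T^{-1/2}\log^{3/2}T)$. By Lemma 2, the search interval of (3) contains it and lies inside $[-\delta_T,\delta_T]$. Strict concavity shows that the zero is $\hat\delta$.

It remains to check the three conditions defining $\mathcal T_\delta$. The first holds because $\mathbb E\|\xi\|^2=2K+1\le3\sqrt T$ and $\|\xi\|$ has Gaussian concentration.

For the second, $\langle\Omega v,v'\rangle=-J\delta+O(JN^2|\delta|^3)$. The vector $\Omega v'/\delta$ is smooth in $\delta$ and has norm $O(\|\Omega D^2b\|)$. Hence $\langle r+\xi,\Omega v'\rangle=O(|\delta|N\sqrt J\log T)$.

For the third, the coordinates $k=\pm1$ alone give $\tau(Z)\ge c\sqrt T$. Gaussian concentration, Lemma 1 and (4) give

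$$\|\Omega DZ\|\le\|\Omega Db\|+C\|\Omega D\|_F+C\|\Omega D\|_{op}\log T\le C\sqrt J .\qquad\square$$

**4.2. PROOF OF THEOREM 2.** We show that a kernel which imitates (2) must recover the direction of the sufficient statistic at the true frequency. It cannot do so for several indistinguishable frequencies at once.

*Step 1: the prior.* Let $\mathcal I$ be the set of integers in $(K/2,K]$, and let $d=|\mathcal I|\asymp K$. For a small constant $c_0>0$, put

$$H=c_0\min\{K,\sqrt{T/K},\,TK^{-2\beta}\},\qquad s=\frac Hd\le1,\qquad q=\frac s{1+s}.$$

Then $\sqrt H\,K^2/T=\sqrt{c_0}\,x$. Draw $B\sim N(0,sI_d)$ and set

$$f=2\rho\cos(2\pi\,\cdot)+T^{-1/2}\sum_{k\in\mathcal I}B_k\varphi_k .$$

If $\|B\|^2\le2H$, the Sobolev sum in (F) is at most $2(2\pi)^{2\beta}(\rho^2+c_0)$, and $\sum|c_k|\le2\rho+2\sqrt{dH/T}=2\rho+o(1)$. So, for small $c_0$ and large $T$, $f\in\mathcal F$ with probability at least $1-e^{-cd}$.

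Fix an integer $n\ge2$ and a number $u\in(0,1/n]$, to be chosen later. The constants $c,C$ below do not depend on them. Put $w=uT^{-1/2}$ and

$$\mu_j=(\lceil T\rceil+jw)/T,\qquad j=0,\dots,n-1 .$$

The periods $1/\mu_j$ tend to 1, so they are admissible. At frequency $\mu_j$ the signal is $g_j+A_jB$. Here $g_j(t)=2\rho\cos(2\pi\mu_jt)$, and $A_j:\mathbb R^d\to L_2[-T/2,T/2]$ has columns $T^{-1/2}\varphi_k(\mu_j\,\cdot)$.

The $(k,l)$ entry of $A_i^*A_j$ is the sum, over both signs, of

$$\Phi\big((k\pm l)\lceil T\rceil+(ki\pm lj)w\big).$$

When $k\pm l\ne0$, this term is at most $4nKw/T$ in modulus. Hence

$$\big\|A_i^*A_j-\mathrm{diag}\big(\Phi(k(i-j)w)\big)\big\|_{op}\le\varepsilon:=8nK^2w/T=o(K^2w^2). \tag{11}$$

Let $U_j=A_j(A_j^*A_j)^{-1/2}$. This is an isometry, and $\|U_j-A_j\|_{op}\le\varepsilon$. Let $P_j$ be the joint law of $(B,X)$ when the signal is $g_j+U_jB$. It is within $\varepsilon\sqrt H$, in total variation, of the joint law with signal $g_j+A_jB$.

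Let $Y_j\in\mathbb R^d$ be obtained by integrating the columns of $U_j$ against $dX_t-g_j(t)dt$. Under $P_j$, we have $Y_j\mid B\sim N(B,I_d)$ and

$$B\mid X\sim N(qY_j,\,qI_d). \tag{12}$$

**Lemma 4.** *Let $i\ne j$. For large $T$, the laws of $X$ under $P_i$ and $P_j$ are within $Cnu$ in total variation. Moreover, $P_i\big(\mathrm{dist}(Y_j,\mathbb RY_i)\ge cKw\sqrt d\big)\to1$.*

*Step 2: the decision problem.* Fix $R\ge1$. The action is a unit vector $e\in\mathbb R^d$, and it is a success if

$$\langle e,B\rangle\ge\sqrt q\,(\sqrt H-2R).$$

In the sequence model, take for $e$ the direction of the observed coordinates in $\mathcal I$. By the analogue of (12), the probability of success is $\mathbb E_j\Psi(V_j)$ for every $j$, where

$$V_j=\sqrt q\,\|Y_j\|-\sqrt H+2R .$$

Now let $\mathsf M$ be any kernel, with worst-case error $\Delta'$, and apply the same rule to its output. Let $a_j\in[0,\pi]$ be the angle between the resulting $e$ and $Y_j$. By (12), the probability of success under $P_j$ is

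$$\mathbb E_j\Psi\big(V_j-\sqrt q\,\|Y_j\|(1-\cos a_j)\big).$$

Comparing the two probabilities, we get for every $j$

$$\mathbb E_j\Big[\Psi(V_j)-\Psi\big(V_j-\sqrt q\,\|Y_j\|(1-\cos a_j)\big)\Big]\le\Delta'+e^{-cd}+\varepsilon\sqrt H . \tag{13}$$

The integrand is nonnegative. The last two terms are $o(\min(1,x))$. Indeed, $d\ge T^a/2$ and $x\ge T^{-C}$, while $\varepsilon\sqrt H\le Cnwx$ and $\varepsilon\sqrt H\le Cnw\sqrt H\to0$.

*Step 3: one of the angles is large.* Put $\chi_j=\|Y_j\|/\sqrt{1+s}$. Under $P_j$, $\chi_j^2$ is a $\chi^2_d$ variable, so $\mathbb E_j(\chi_j-\sqrt d)^2\le2$. Let $\mathcal E$ be the event that $|\chi_j-\sqrt d|\le R$ for all $j$ and that the distance bound of Lemma 4 holds for all pairs. By Lemma 4 and Markov's inequality,

$$P_0(\mathcal E^c)\le2n/R^2+Cn^3u+o(1).$$

Note that $\sqrt q\,\|Y_j\|=\sqrt s\,\chi_j$. On $\mathcal E$, for large $T$, we therefore have

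$$R\le V_j\le3R,\qquad\sqrt q\,\|Y_j\|\ge\sqrt H/2,\qquad\|Y_j\|^2\le4d .$$

The last bound shows that the vectors $Y_j$ make pairwise angles of at least $2c_1Kw$, for a constant $c_1>0$. By the triangle inequality on the sphere, at most one index satisfies $a_j<c_1Kw$.

Let $F_j=\mathcal E\cap\{a_j\ge c_1Kw\}$. Then $\sum_jP_0(F_j)\ge(n-1)P_0(\mathcal E)$. The event $F_j$ depends only on $X$ and on the output of the kernel, so Lemma 4 applies to it. For some $j$ we thus have

$$P_j(F_j)\ge1-1/n-2n/R^2-Cn^3u-o(1).$$

Given $\zeta\in(0,1/2]$, choose $n$ large, then $R$ large with $\Psi(R)\ge1-\zeta$, then $u$ small, so that $P_j(F_j)\ge1-\zeta$ for large $T$.

On $F_j$ we have $\sqrt q\,\|Y_j\|(1-\cos a_j)\ge c\sqrt H\,K^2w^2\ge cu^2x$. Hence (13) yields

$$\Delta'\ge(1-\zeta)\inf_{R\le t\le3R}\{\Psi(t)-\Psi(t-cu^2x)\}-o(\min(1,x)).$$

With $\zeta=1/2$, this proves the first assertion. If $x\to\infty$, it gives $\liminf\Delta_T(K)\ge(1-\zeta)^2$ for every $\zeta$, which proves the second. $\square$

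4.2.1. *Proof of Lemma 4.* Let $\Pi_i=U_iU_i^*$ and $S=U_j^*(I-\Pi_i)U_j=I-(U_i^*U_j)^*(U_i^*U_j)$. By (11),

$$S=\mathrm{diag}\big(1-\Phi(k(i-j)w)^2\big)+O(\varepsilon)$$

in operator norm. We have $Kw/2\le|k(i-j)w|\le nKw\le1$, and $1-\Phi(t)^2\asymp t^2$ on $[-1,1]$. For large $T$, therefore,

$$cK^2w^2I\preceq S\preceq Cn^2K^2w^2I . \tag{14}$$

Under $P_i$, the observation is Gaussian with mean $g_i$ and covariance $I+s\Pi_i$. The inverse covariance is $I-q\Pi_i$, and the determinant does not depend on $i$. Since $s-q=sq$, the Kullback–Leibler divergence between the two laws of $X$ is at most

$$\tfrac12sq\,\mathrm{tr}\,S+\tfrac12\|g_i-g_j\|^2\le Cn^2w^2(H^2K+T)\le Cn^2u^2 .$$

Pinsker's inequality gives the first assertion.

Under $P_i$, we can write

$$Y_j=U_j^*(g_i-g_j)+U_j^*U_iY_i+G,$$

where $G\sim N(0,S)$ is independent of $Y_i$. Given $Y_i$, the projection of $Y_j$ on the orthogonal complement of $Y_i$ is thus Gaussian in dimension $d-1$. By (14), its covariance is at least $cK^2w^2I$.

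Anderson's inequality [1] says that translating a centered Gaussian vector cannot increase the probability of a centered ball. The squared norm of the projection therefore stochastically dominates $cK^2w^2\chi^2_{d-1}$. As $d\to\infty$, the second assertion follows. $\square$

**4.3. PROOFS OF THEOREM 3 AND COROLLARY 4.** When $K>\bar K$, complete the output of Theorem 1(i) for $|k|\le\bar K$ with independent standard normal variables. The additional error is at most

$$\Big(\sum_{|k|>\bar K}b_k^2\Big)^{1/2}\le CT^{(1-\beta)/2}. \tag{15}$$

*Theorem 3, upper bound.* We may assume $a<1/2$. Since $\beta<2$ and $\bar K\ge T^a$, Theorem 1(i) and (15) give

$$\Delta_T(K)\le C\bar K^{2-\beta}T^{-1/2}.$$

It remains to treat the case where $\bar K^{7/4}T^{-3/4}$ is strictly the smallest of the three terms. Then $K=\bar K<T^{3/7}$.

If $a>1/3$, Theorem 1(ii) applies. Its remainder is negligible, because $(K^3/T)^{1/4}$ exceeds every power of $\log T$.

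If $a\le1/3$, then $\beta>1$ and $K\ge T^{1/(2\beta+1)}\ge T^{1/(4\beta-1)}$. This implies $K^{2-\beta}T^{-1/2}\le K^{7/4}T^{-3/4}$, so the case does not arise.

*Theorem 3, lower bound.* Apply Theorem 2 to $\bar K$ and use monotonicity. The term $\bar K^{5/2}/T$ can be dropped from $x$. It is at least $\bar K^{7/4}T^{-3/4}$ when $\bar K\ge T^{1/3}$, and at least $\bar K^{2-\beta}T^{-1/2}$ when $\bar K\ge T^{1/(2\beta+1)}$.

*Corollary 4.* For (a), apply Theorem 3 with $a=2/5$. Monotonicity handles $K<T^{2/5}$. If $\beta<1$, then $\gamma<1/2$, so $K/T^\gamma\to\infty$ implies $x\to\infty$ at $\bar K$. The second assertion of Theorem 2 then applies.

Part (b) is Theorem 3 with $K=\infty$. In (c), the upper bound follows from Theorem 1(i) and (15), and the lower bound from Theorem 2 with $K=\lceil T^{1/(2\beta+1)}\rceil$. $\square$
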